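\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\rr}{\mathbf{r}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ds}{\mathcal{D}_{\mathrm{s}}}
\newcommand{\Dw}{\mathcal{D}_{\mathrm{w}}}
\newcommand{\Dha}{\mathcal{D}_{3D}}

\begin{document}

\title{Space-Time-Frequency Degrees of Freedom:\\ A Short Proof by Polynomial Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Hanlen--Abhayapala bound on the number of signals in a band $F\pm W$ which can be observed for a time $T$ in a ball of radius $R$. The proof rests on the interpolation remainder formula and Pythagoras' theorem. For series with radius-dependent coefficients, it gives the bound for all parameters, up to a lower-order term which the original derivation also produces. The error is at most $2/e$ and falls exponentially as the degrees are raised. For expansions in fixed waves with square-integrable spectra, it gives the bound as printed when $cT\geq7R$. We show that some restriction on $T$ is necessary in this second case.
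\end{abstract}

\section{Introduction}

A receiver of finite size and precision can distinguish only finitely many band-limited waves in a finite time. At a single point their number is governed by the time-bandwidth product~\cite{Shannon,LandauPollak}. At a single frequency it is governed by the surface area of the region, measured in wavelengths~\cite{Kennedy}. Broadband arrays require both limits at once.

\begin{quote}
\emph{How many signals suffice to describe a wavefield of limited bandwidth, inside a ball, for a limited time?}
\end{quote}

Hanlen and Abhayapala answered with an explicit bound~\cite[Thm.~1]{HA}. They expand a plane wave in spherical harmonics, estimate the resulting Bessel and Gamma functions, give each harmonic its own bandwidth, and sum over a trapezium of modes. Bashar, Salehin and Abhayapala~\cite{BSA} streamlined the count by a sampling argument and used the effective observation time $T+2R/c$. They retain the Bessel expansion and the mode-dependent bandwidths. Neither paper bounds the total error of the final mode-by-mode truncation. Franceschetti~\cite{Franceschetti} obtained asymptotic counts on a bounding surface by extending Landau's eigenvalue theorem~\cite{Landau}.

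We show that the modes need not be treated separately. Giving every frequency the spatial degree of the highest one costs at most a factor of three in the leading term. Measuring time and frequency from the centres of their intervals gains a factor of four. A plain product of two polynomial spaces is therefore small enough, and its error is a one-variable interpolation error. Removing a carrier and interpolating at Chebyshev points is a standard device for oscillatory kernels, see Cand\`es, Demanet and Ying~\cite{CDY}. Our contribution is to derive the bound of~\cite{HA} from it.

Section~\ref{S:dimension} states two truncation lemmas and the main result, Theorem~\ref{thm:3d}, followed by a converse which its proof does not use. Section~\ref{S:example} gives examples and Section~\ref{S:conclusion} concludes. The operators and all proofs are in the Appendices.

\section{Dimensionality}\label{S:dimension}

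Let $R,T>0$ and $0<W\leq F$, and let $c$ be the speed of light. Put
\begin{equation*}
a=\frac{e\pi R}{c},\qquad P=2e\pi WT,
\end{equation*}
\begin{equation*}
N_0=a(F-W),\qquad N_1=a(F+W).
\end{equation*}
The theorem of~\cite{HA} gives the number of observable orthogonal waves as approximately
\begin{multline}\label{E:HA}
\Dha=(P+1)(N_0+1)^2+Pa^2\left[2FW-\tfrac23W^2\right]\\
+4a^2FW+P\left[aF+\tfrac16\right].
\end{multline}
It is derived there as an upper bound, with truncation level $2/e$. For integer $N_0,N_1$ the bounding sums \cite[(34)--(36)]{HA} total $\Dha+2N_1+1$, and the term $2N_1+1$ is absorbed in the approximation sign.

As in~\cite{HA} we treat one scalar component of the field. The plane wave with frequency $f\in[F-W,F+W]$ and direction $\theta$ on the unit sphere $\Sph$ is
\begin{equation}\label{E:plane}
\Psi_{f,\theta}(\rr,t)=\exp\bigl(-2\pi\iota f\,(t+\theta\cdot\rr/c)\bigr),
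\end{equation}
where $\iota=\sqrt{-1}$. A \emph{signal} is a superposition $x=\int\Psi_{f,\theta}\,d\mu(f,\theta)$, where $\mu$ is a complex measure of finite total variation $\|\mu\|$. The \emph{window} is the set $|\rr|\leq R$, $0\leq t\leq T$. Bounded intervals, spheres and their products carry the uniform probability measure, so $L^2$ norms on them are root-mean-square values.

\begin{problem}
How many terms are needed to represent every signal on the window to accuracy $\epsilon$?
\end{problem}

No formal definition of this number is fixed in~\cite{HA}. There are two natural ones, and we treat both.

\begin{definition}[Series Dimension]\label{D:series}
$\Ds(\epsilon)$ is the least dimension of a subspace $U\subset L^2([0,T]\times\Sph)$ such that, for every plane wave \eqref{E:plane} and every $0\leq r\leq R$, the function $(t,\omega)\mapsto\Psi_{f,\theta}(r\omega,t)$ is within $\epsilon$ of $U$.
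\end{definition}

Let $\varphi_j$ be an orthonormal basis of $U$. By superposition, every signal equals $\sum_jc_j(r)\varphi_j(t,\omega)$ up to an error $\epsilon\|\mu\|$ at each radius. The terms are orthogonal on the window. This is how we read the count in~\cite{HA}, which attaches time signals to each spherical harmonic and treats the radial factor as a scale. The coefficients depend explicitly on $r$ in~\cite[(25)]{BSA}.

\begin{definition}[Wave Dimension]\label{D:wave}
For a spectrum $A\in L^2([F-W,F+W]\times\Sph)$, let $x_A$ be the signal whose measure has density $A$. Then $\Dw(\epsilon)$ is the least dimension of a space $U$ of spectra such that $|x_A|\leq\epsilon\|A\|$ throughout the window whenever $A\perp U$.
\end{definition}

Here the coefficients are constants. If $A_j$ is an orthonormal basis of $U$, every $x_A$ equals $\sum_j\langle A,A_j\rangle x_{A_j}$ to within $\epsilon\|A\|$ at each point of the window. The $x_{A_j}$ are band-limited solutions of the wave equation, and diagonalising their Gram matrix makes them orthogonal on the window. Since $x_A(\rr,t)=\langle A,\overline{\Psi(\rr,t)}\rangle$, the condition on $U$ is equivalent to
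\begin{equation}\label{E:dual}
\operatorname{dist}\bigl(\overline{\Psi(\rr,t)},U\bigr)\leq\epsilon
\quad\text{for all $(\rr,t)$ in the window,}
\end{equation}
where $\Psi(\rr,t)$ is regarded as a function of $(f,\theta)$.

Both definitions thus ask us to approximate an exponential on the product of an interval and a sphere. From now on $m\geq0$ is an integer and
\begin{equation*}
\epsilon_m=(2/e)\,e^{-m}.
\end{equation*}

\begin{lemma}[Truncation Point]\label{lem:point}
Let $\lambda$ be real with $|\lambda|\leq2\nu/e$. There is a polynomial $q$ of degree at most $\lfloor\nu\rfloor+m$ such that, on $-1\leq s\leq1$, the error $|e^{\iota\lambda s}-q(s)|$ is at most $\epsilon_m$ and has mean square at most $\epsilon_m^2/2$.
\end{lemma}

For $\nu_1,\nu_2\geq0$, let $V\subset L^2([-1,1]\times\Sph)$ be spanned by the products $q_1(s)q_2(\omega)$ of polynomials with $\deg q_i\leq\lfloor\nu_i\rfloor+m$.

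\begin{lemma}[Truncation Error]\label{lem:error}
We have
\begin{equation*}
\dim V\leq(\nu_1+m+1)(\nu_2+m+1)^2.
\end{equation*}
Let $\Phi(s,\omega)$ be real and separately affine in $s\in\mathbb{R}$ and $\omega\in\mathbb{R}^3$. If $|\partial_s\Phi|\leq2\nu_1/e$ and $|\nabla_\omega\Phi|\leq2\nu_2/e$ on $[-1,1]\times\Sph$, then $e^{\iota\Phi}$ is within $\epsilon_m$ of $V$.
\end{lemma}

Applying Lemma~\ref{lem:error} to the phase of \eqref{E:plane} gives the main result.

\begin{theorem}[3D Dimensionality]\label{thm:3d}
For all $R,T>0$, $0<W\leq F$ and integers $m\geq0$,
\begin{align}
\Ds(\epsilon_m)&\leq\left(\tfrac P4+m+1\right)(N_1+m+1)^2,\label{E:series}\\
\Dw(\epsilon_m)&\leq\left(\tfrac P4+aW+m+1\right)(N_1+m+1)^2.\label{E:wave}
\end{align}
In particular,
\begin{align}
\Ds(2/e)&\leq\Dha+2(N_1-N_0)&&\text{always},\label{E:series0}\\
\Dw(2/e)&\leq\Dha&&\text{if }cT\geq7R.\label{E:wave0}
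\end{align}
With $m+1$ in place of $m$ on the right of \eqref{E:series}, the error in Definition~\ref{D:series} can be made at most $\epsilon_m$ at every point.
\end{theorem}

The right side of \eqref{E:series0} is less than the total $\Dha+2N_1+1$ reached in~\cite{HA}, and no parameter has been rounded. So \eqref{E:series0} recovers that bound over its whole range. The bound \eqref{E:wave} is \eqref{E:series} with $T$ replaced by $T+2R/c$, the effective time of~\cite{BSA}.

\subsection{Asymptotic Results}

Formula \eqref{E:HA} is not an asymptotic equality. For fixed $\epsilon$ and $P,N_1\to\infty$, \eqref{E:series} and \eqref{E:rewrite} below give $\Ds(\epsilon)\leq(\frac34+o(1))\Dha$. The bounds do have the correct order. Write $X\lesssim Y$ if $X\leq CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

\begin{theorem}[Converse]\label{thm:converse}
For all $R,T>0$ and $0<W\leq F$,
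\begin{align*}
\Ds(2/e)&\asymp(WT+1)(RF/c+1)^2\asymp\Dha,\\
\Dw(2/e)&\asymp\bigl(W(T+2R/c)+1\bigr)(RF/c+1)^2.
\end{align*}
\end{theorem}

\section{Example: Long and Short Observations}\label{S:example}

Take $F=2.4$\,GHz, $W=1$\,kHz, $T=0.5$\,ms and $R=0.125$\,m, a setting like the first one plotted in~\cite{HA}. Then $P$, $N_0$ and $N_1$ are all close to $8.54$, and $\Dha$ is about $943$. Theorem~\ref{thm:3d} bounds both dimensions by $285$ at accuracy $2/e$. The term $aW$ is negligible, because light crosses the ball in a tiny fraction of the observation time.

Now fix $F=W=1/T$ and let $R\to\infty$. Then $\Dha$ grows like $R^2$, whereas $\Dw(2/e)$ grows like $R^3$ by Theorem~\ref{thm:converse}. This agrees with the known volume law for a field seen at one instant, see for example~\cite[(16)]{Wan}. Hence no constant multiple of \eqref{E:HA} bounds the wave dimension for all parameters, and \eqref{E:wave0} needs a restriction on $T$. We have not optimised the constant $7$.

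\section{Conclusion}\label{S:conclusion}

The bound of~\cite{HA} follows from interpolating one exponential on an interval, which also accounts for the constants $e\pi$ and $2/e$. The formula gives the order of the series dimension for all parameters. It bounds the wave dimension when $cT\geq7R$, and gives its order in general once $T$ is replaced by $T+2R/c$.

\appendices

\section{Operator Material}

\begin{definition}[Polynomial Projections]
On $L^2([-1,1]\times\Sph)$, let $\Pi_1$ act in $s$ alone, as the orthogonal projection onto polynomials of degree at most $\lfloor\nu_1\rfloor+m$. Let $\Pi_2$ act likewise in $\omega$, with degree at most $\lfloor\nu_2\rfloor+m$.
\end{definition}

For any $h$ we have $\Pi_1\Pi_2h\in V$. The difference $h-\Pi_1\Pi_2h$ is the sum of the orthogonal vectors $h-\Pi_1h$ and $\Pi_1(h-\Pi_2h)$. Therefore
\begin{equation}\label{E:pythagoras}
\operatorname{dist}(h,V)^2\leq\|h-\Pi_1h\|^2+\|h-\Pi_2h\|^2.
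\end{equation}

The next lemma is needed only for the converse. It is a form of the familiar comparison between the traces of an operator and its square, as used in~\cite{Landau,Franceschetti}.

\begin{lemma}\label{lem:trace}
Let $h(y,z)$ be measurable and of modulus one on a product of probability spaces. Put
\begin{equation*}
K(y,y')=\E_z\,h(y,z)\overline{h(y',z)},\qquad Q=\E|K(y,y')|^2,
\end{equation*}
with $y,y'$ independent. If all the functions $h(\cdot,z)$, or all the functions $h(y,\cdot)$, lie within $\sqrt3/2$ of a $D$-dimensional subspace of $L^2$, then $D\geq1/(16Q)$.
\end{lemma}

\section{Proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:point}]
We use the interpolation remainder formula~\cite[Ch.~3]{Davis}. If $q$ has degree less than $d$ and agrees with a smooth function $g$ at distinct points $s_1,\dots,s_d\in[-1,1]$, then on $[-1,1]$
\begin{equation*}
|g(s)-q(s)|\leq\frac{\max|g^{(d)}|}{d!}\prod_{j=1}^d|s-s_j|.
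\end{equation*}
(For complex $g$, rotate so that the error at $s$ is real, and take real parts.)

Take $g(s)=e^{\iota\lambda s}$ and $d=\lfloor\nu\rfloor+m+1$. Let the $s_j$ be the zeros of the Chebyshev polynomial $C_d(s)=\cos(d\arccos s)$, so the product equals $2^{1-d}|C_d(s)|$. From $\log d!\geq\int_1^d\log u\,du$ we get $d!\geq e(d/e)^d$. As $\nu<d-m$, the error is at most $|C_d(s)|$ times
\begin{equation*}
\frac{2(\nu/e)^d}{d!}\leq\frac2e\left(\frac\nu d\right)^d
\leq\frac2e\left(1-\frac md\right)^d\leq\epsilon_m.
\end{equation*}
Finally $|C_d|\leq1$, and $C_d^2=(1+C_{2d})/2$ has mean $\frac12-\frac1{8d^2-2}<\frac12$ on $[-1,1]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:error}]
On the sphere $\omega_3^2=1-\omega_1^2-\omega_2^2$. So the polynomials of degree at most $n$ are spanned there by the monomials containing $\omega_3$ at most once. These number $\binom{n+2}2+\binom{n+1}2=(n+1)^2$, which gives the bound on $\dim V$.

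Let $h=e^{\iota\Phi}$. For fixed $\omega$, it is a constant of modulus one times $e^{\iota\lambda s}$, with $|\lambda|\leq2\nu_1/e$. Lemma~\ref{lem:point} gives $\|h-\Pi_1h\|^2\leq\epsilon_m^2/2$.

For fixed $s$, it is a constant of modulus one times $e^{\iota\lambda\,u\cdot\omega}$, with $u$ a unit vector and $|\lambda|\leq2\nu_2/e$. When $\omega$ is uniform on $\Sph$, the height $u\cdot\omega$ is uniform on $[-1,1]$ (Archimedes). The polynomial $q(u\cdot\omega)$ from Lemma~\ref{lem:point} thus gives $\|h-\Pi_2h\|^2\leq\epsilon_m^2/2$. Now apply \eqref{E:pythagoras}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3d}]
\emph{Series.} Fix $f,\theta,r$ and put $t=T(1+s)/2$. Then $\Psi_{f,\theta}(r\omega,t)=e^{-2\pi\iota Ft}e^{\iota\Phi}$, where
\begin{equation*}
\Phi(s,\omega)=-\pi(f-F)T(1+s)-2\pi fr\,\theta\cdot\omega/c.
\end{equation*}
Here $|\partial_s\Phi|\leq\pi WT$ and $|\nabla_\omega\Phi|\leq2\pi(F+W)R/c$. Lemma~\ref{lem:error} applies with $\nu_1=P/4$ and $\nu_2=N_1$, and $U=e^{-2\pi\iota Ft}V$ gives \eqref{E:series}.

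This $e^{\iota\Phi}$ is an exponential in $s$ times an exponential in $\theta\cdot\omega$. Replacing each by its polynomial from Lemma~\ref{lem:point}, with $m+1$ for $m$, gives a pointwise error of at most $(1+\epsilon_{m+1})^2-1\leq e\,\epsilon_{m+1}=\epsilon_m$.

\emph{Waves.} Fix $(\rr,t)$ in the window and put $f=F+Ws$. Then $\overline{\Psi_{f,\theta}(\rr,t)}=e^{\iota\pi fT}e^{\iota\Phi}$, where now
\begin{equation*}
\Phi(s,\theta)=2\pi(F+Ws)(t-T/2+\theta\cdot\rr/c).
\end{equation*}
Here $|\partial_s\Phi|\leq\pi W(T+2R/c)$ and $|\nabla_\theta\Phi|\leq2\pi(F+W)R/c$. Lemma~\ref{lem:error} applies with $\nu_1=P/4+aW$ and $\nu_2=N_1$. So $U=e^{\iota\pi fT}V$ satisfies \eqref{E:dual} with $\epsilon=\epsilon_m$, which gives \eqref{E:wave}.

\emph{Comparison.} Substituting $2aF=N_1+N_0$ and $2aW=N_1-N_0$ in \eqref{E:HA} gives
\begin{equation}\label{E:rewrite}
\Dha+2(N_1-N_0)=(N_1+1)^2+PB,
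\end{equation}
where
\begin{align*}
B&=\frac{N_0^2+N_0N_1+N_1^2}3+\frac{5N_0+N_1}2+\frac76\\
&\geq\frac{N_1^2}3+\frac{N_1}2+\frac76\;\geq\;\frac{(N_1+1)^2}4.
\end{align*}
Thus \eqref{E:series} with $m=0$ gives \eqref{E:series0}.

If $cT\geq7R$ then $aW\leq P/14$. Hence $P/4+aW\leq9P/28$ and $2(N_1-N_0)\leq2P/7$. Now \eqref{E:wave0} follows from \eqref{E:wave} and \eqref{E:rewrite}, because
\begin{equation*}
B-\frac27-\frac9{28}(N_1+1)^2\geq\frac{(N_1-6)^2+11}{84}>0.
\end{equation*}
\end{IEEEproof}

This completes the proof of the main result. The two remaining proofs concern the converse.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trace}]
The expression
\begin{equation*}
Q=\E\,h(y,z)\overline{h(y',z)}\;\overline{h(y,z')}h(y',z')
\end{equation*}
is symmetric in the roles of $y$ and $z$, so it suffices to treat the functions $h(\cdot,z)$. Let $\Pi$ be the orthogonal projection onto the subspace, and regard $K$ as an integral operator. By the Cauchy--Schwarz inequality for the Hilbert--Schmidt norm,
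\begin{equation*}
\tfrac14\leq\E_z\|\Pi h(\cdot,z)\|^2=\operatorname{tr}(\Pi K)\leq\sqrt{DQ}.
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
We have $0\leq N_0\leq N_1\asymp RF/c$. So the upper bounds follow from Theorem~\ref{thm:3d}, and the order of $\Dha$ from \eqref{E:rewrite}.

For the lower bounds apply Lemma~\ref{lem:trace} to $h=\Psi$, with $f$ uniform on $I=[F-W/2,F+W]$. Put $k=2\pi f/c$, so $k\geq\pi F/c$. In both cases the kernel has the form
\begin{equation}\label{E:kernel}
K=\E_f\bigl[e^{-2\pi\iota f(t-t')}g\bigr],
\end{equation}
where $g$ is real, does not depend on time, and has $|g|\leq1$.

For $\Ds$, take $y=(t,\omega)$ uniform and $z=(f,r\theta)$, with $r\theta$ uniform in the ball of radius $R$. The lemma applies because $2/e<\sqrt3/2$. Averaging over the ball gives
\begin{equation*}
g=3(\sin u-u\cos u)/u^3,\qquad u=kR|\omega-\omega'|,
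\end{equation*}
so $|g|\leq\min(1,6/u^2)$. For fixed $f$, the variable $u$ has density $u/(2k^2R^2)$ on $[0,2kR]$. The spatial mean of $g^2$ is therefore at most $3/(kR)^2$.

For $\Dw$, take $y=(\rr,t)$ uniform in the window and $z=(f,\theta)$ uniform in $I\times\Sph$. Restricting \eqref{E:dual} to $f\in I$ and renormalising multiplies squared distances by at most $4/3$. The lemma applies because $\frac43(2/e)^2<\frac34$. Averaging over $\theta$ gives $g=\sin u/u$ with $u=k|\rr-\rr'|$. Integrating $|\mathbf v|^{-2}$ over $|\mathbf v|\leq2R$ shows that $\E|\rr-\rr'|^{-2}\leq6/R^2$. The spatial mean of $g^2$ is therefore at most $6/(kR)^2$.

In both cases $\E g^2\lesssim(RF/c+1)^{-2}$. Cauchy--Schwarz in \eqref{E:kernel} gives $Q\leq\E g^2$. Extending the $t$-integral to $\mathbb{R}$ and using Plancherel's theorem gives $Q\leq\E g^2/(|I|T)$. Since $|I|=3W/2$,
\begin{equation}\label{E:area}
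\Ds(2/e),\ \Dw(2/e)\gtrsim(WT+1)(RF/c+1)^2.
\end{equation}
This settles $\Ds$, and also $\Dw$ when $WR/c\leq1$.

Finally consider $\Dw$ when $WR/c>1$, so that $RF/c>1$. The vector $\xi=f\theta/c$ has density $\rho=c^3/(4\pi|I|f^2)\lesssim c^3/(WF^2)$ on its support in $\mathbb{R}^3$. As a function of $\rr-\rr'$, the kernel $K$ is the Fourier transform of $\rho(\xi)e^{-2\pi\iota c|\xi|(t-t')}$. Extending the $\rr$-integral to $\mathbb{R}^3$ and using Plancherel's theorem gives
\begin{equation*}
Q\lesssim R^{-3}\int\rho^2\,d\xi\leq R^{-3}\sup\rho\lesssim\frac{c^3}{R^3WF^2}.
\end{equation*}
Hence $\Dw(2/e)\gtrsim(WR/c)(RF/c+1)^2$. Adding this to \eqref{E:area} completes the proof.
\end{IEEEproof}

\end{document}
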